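# The optimal rate of volatility forecasting in functional stochastic regression with bounded conditional small ball probabilities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study a heteroscedastic regression whose errors are martingale differences with bounded conditional fourth moments. The covariate takes values in a known compact regular set of dimension ν and may react to past responses. Its dependence is restricted only by an upper bound of order $h^\nu$ on its conditional small ball probabilities. The regression and variance operators are Hölder with known exponents α and β, at most one for functional covariates and arbitrary on a Euclidean cube. For stationary ergodic data, we prove that the minimax rate in probability for forecasting the next conditional variance is
$$n^{-\frac{\beta}{2\beta+\nu}}+n^{-\frac{2\alpha(\alpha+\nu)}{\nu(3\alpha+\nu)}},$$
with no logarithmic factor. A constant variance is estimable at the rate $n^{-1/2}$ if and only if $\alpha\ge(\sqrt{17}-1)\nu/8$, against $\alpha\ge\nu/4$ for independent data. The optimal estimator comes from a minimax theorem and is neither explicit nor recursive.

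**KEYWORDS** Conditional variance; ergodic processes; functional data; martingale differences; minimax rate; Tanaka formula

## 1. Introduction

Nonparametric regression on a functional covariate was first developed for independent or mixing samples [1]. Laïb and Louani [2] replaced mixing by ergodicity and by conditions on the small ball probabilities given the past. Chaouch [3] treated the conditional variance in that framework. Following Stadtmüller and Tsybakov [4], Aboubacar and Chaouch [5] proposed Robbins–Monro estimators for the model
$$Y_i=r(X_i)+\sigma(X_i)\varepsilon_i,\qquad i\ge1,\tag{1}$$
$$\mathbb E(\varepsilon_i\mid\mathcal G_{i-1})=0,\qquad \mathbb E(\varepsilon_i^2\mid\mathcal G_{i-1})=1.\tag{2}$$
Here $\mathcal F_{i-1}$ is generated by the first $i-1$ pairs, and $\mathcal G_{i-1}$ by $\mathcal F_{i-1}$ and $X_i$. They give a sufficient condition for the unknown $r$ not to affect the rate for $\sigma^2(x)$ at a fixed curve $x$. Their application needs the variance at the latest curve, and they leave the theory for this moving argument open.

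For independent errors and an exogenous design, the effect of $r$ is well understood. Let $r$ have smoothness α in dimension ν, and put $s=\alpha/\nu$. Residuals from an optimal estimator of $r$ contribute an error of order $n^{-2s/(1+2s)}$, which Hall and Carroll [6] believed to be unavoidable for $\nu=1$. On a grid, the correct order is $n^{-2s}$ [7,8]. Random designs allow more [9–11]: for a constant variance and $\alpha\le1$, the rate is $n^{-1/2}+n^{-4s/(1+4s)}$. Both designs give the parametric rate exactly when $s\ge1/4$.

These improvements use errors that are independent given the whole design. In (1)–(2), later covariates may depend on earlier errors, as in an autoregression. Such feedback is classical in linear models [12], where it has a minimax cost [13]. Semiparametric inference under feedback has been developed with known selection probabilities [14]. We know of no published minimax rate for the effect of $r$ on $\sigma^2$ in (1)–(2).

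We determine this rate when the conditional small ball probabilities are polynomial and bounded from above, as in [5], with no bound from below. The effect of $r$ is then of order $n^{-2s(1+s)/(1+3s)}$. This is larger than on a grid and smaller than the residual-based order.

Section 2 defines the estimator, Section 3 states the assumptions and results, and Section 4 gives the proofs. Technical lemmas are proved in the Appendix.

## 2. Estimation of the conditional variance along the trajectory

Curves at semi-distance zero are identified. The covariates lie in a known compact metric space $(\mathcal S,d)$ of diameter at most one, with closed balls $\mathcal B(x,h)$ and a reference probability measure μ. We treat two settings together.

* **Functional setting.** Here $\alpha,\beta\in(0,1]$. The class $\Sigma(\alpha,L)$ consists of the functions with $|f|\le L$ and $|f(x)-f(y)|\le Ld(x,y)^\alpha$.
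* **Euclidean setting.** Here $\mathcal S=[0,1]^\nu$ with the maximum distance and Lebesgue measure, and $\alpha,\beta>0$ are arbitrary. Functions in $\Sigma(\alpha,L)$ have partial derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ bounded by $L$. Those of top order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$.

In both settings we also allow $\beta=\infty$, meaning that $\Sigma(\infty,L)$ consists of the constants in $[0,L]$. Put
$$\rho_n=n^{-\frac{\beta}{2\beta+\nu}},\qquad \eta_n=n^{-\frac{2s(1+s)}{1+3s}},\qquad \psi_n=\rho_n+\eta_n,$$
with $\rho_n=n^{-1/2}$ if $\beta=\infty$.

Let $\mathcal V_n$ be a smallest $\rho_n$-net of $\Sigma(\beta,L)$ in the uniform norm. Add an independent $\mathcal N(0,1)$ variable to each of $Y_1,\dots,Y_n$; this serves only to give the sample a density. A *rule* draws an element $\hat v$ of $\mathcal V_n$ with probabilities that depend measurably on the perturbed sample. Given $A>0$, let $\hat\sigma_n^2$ be the output of a rule minimizing
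$$\sup_{P\in\mathcal P}\ \frac1n\sum_{i=1}^nP\big(|\hat v(X_i)-\sigma^2(X_i)|>A\psi_n\big),\tag{3}$$
where $\mathcal P$ is the class defined below. We show in Section 4 that a minimizer exists. The volatility forecast is $\hat\sigma_n^2(X_{n+1})$.

## 3. Assumptions and asymptotic results

Fix constants $\mu_4\ge3$, $c_0\ge1$, $\Lambda>1$ and $L>2$. Let $\mathcal P$ be the class of laws of processes satisfying (1), (2) and the following assumptions.

* **(H0)** $\mathbb E(\varepsilon_i^4\mid\mathcal G_{i-1})\le\mu_4$ for all $i$.
* **(H1)** $c_0^{-1}h^\nu\le\mu(\mathcal B(x,h))\le c_0h^\nu$ for all $x\in\mathcal S$ and $0<h\le1$.
* **(H2)** $\mathbb P(X_i\in\cdot\mid\mathcal F_{i-1})\le\Lambda\mu(\cdot)$ almost surely, for all $i$.
* **(H3)** $r\in\Sigma(\alpha,L)$ and $\sigma^2\in\Sigma(\beta,L)$.

**Comments on assumptions.** Condition (H1) is the fractal case in which the rates of [5] are stated. After rescaling, it holds for the law of $\sum_j\pm2^{-j/\nu}e_j$, with independent fair signs and $(e_j)$ orthonormal in $L^2[0,1]$. It excludes exponentially small ball probabilities.

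By (H1) and a covering argument, (H2) is equivalent, up to the constant, to
$$\mathbb P(X_i\in\mathcal B(x,h)\mid\mathcal F_{i-1})\le Ch^\nu\quad\text{for all }x,h.$$
This is a uniform form of the bound in assumption (H2)(ii) of [5]; we do not impose the expansions assumed there. In online learning, (H2) defines smoothed data [15,16]. It allows the process to desert parts of $\mathcal S$ for long periods.

**Theorem 3.1.** *Assume (H0)–(H3). For every $\gamma\in(0,1)$ there is $A$, depending only on γ and the constants of the model, such that for all $n$,*
$$\sup_{P\in\mathcal P}\frac1n\sum_{i=1}^nP\big(|\hat\sigma_n^2(X_i)-\sigma^2(X_i)|>A\psi_n\big)\le\gamma,\tag{4}$$
$$\sup_{P\in\mathcal P,\ P\text{ stationary}}P\big(|\hat\sigma_n^2(X_{n+1})-\sigma^2(X_{n+1})|>A\psi_n\big)\le\gamma.\tag{5}$$

Let $\mathcal P_0\subset\mathcal P$ consist of the stationary ergodic processes in which $X_i$ has law μ and $\varepsilon_i$ is standard Gaussian and independent of $\mathcal G_{i-1}$.

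**Theorem 3.2.** *Assume (H1). There is $c>0$ such that, for all large $n$ and every possibly randomized forecast $T_n$ based on $(X_i,Y_i)_{i\le n}$ and $X_{n+1}$,*
$$\sup_{P\in\mathcal P_0}P\big(|T_n-\sigma^2(X_{n+1})|\ge c\psi_n\big)\ge c.$$

**Corollary 3.2.1.** *If $\beta=\infty$, the minimax mean square error for the constant $\sigma^2$, over $\mathcal P$ or over $\mathcal P_0$, is of exact order*
$$n^{-1}+n^{-\frac{4\alpha(\alpha+\nu)}{\nu(3\alpha+\nu)}}.\tag{6}$$
*It is of order $n^{-1}$ if and only if $\alpha/\nu\ge s_*:=(\sqrt{17}-1)/8$.*

The same threshold governs the semi-functional partially linear model [17].

**Corollary 3.2.2.** *Suppose that we observe triples $(X_i,Z_i,Y_i)$, which now generate the past, with*
$$Z_i=m(X_i)+\sigma_Z\varepsilon_i',\qquad Y_i=\vartheta Z_i+g(X_i)+\sigma_Y\varepsilon_i.$$
*Assume (H1) and (H2). Let both errors satisfy (2) and (H0), with $\mathbb E(\varepsilon_i\varepsilon_i'\mid\mathcal G_{i-1})=0$. Let $m,g\in\Sigma(\alpha,L)$, $|\vartheta|\le1$, $\sigma_Y^2\le L$ and $1/L\le\sigma_Z^2\le L$. Then the minimax mean square error for ϑ is of order (6).*

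**Discussion of the results.** The unknown mean has no effect on the forecasting rate exactly when
$$\frac{2\alpha(\alpha+\nu)}{\nu(3\alpha+\nu)}\ge\frac\beta{2\beta+\nu}.$$
For a constant variance on the cube and $\alpha\le1$, the comparison with earlier work is as follows.

| Design | Error due to $r$ | Parametric rate |
|---|---|---|
| Independent [9,10] | $n^{-4s/(1+4s)}$ | $s\ge1/4$ |
| Grid [7,8] | $n^{-2s}$ | $s\ge1/4$ |
| Feedback under (H2) | $n^{-2s(1+s)/(1+3s)}$ | $s\ge0.3903\ldots$ |

The least favourable processes vary with $n$ and have a dependence range of order $n$. Faster rates under additional mixing conditions are therefore not excluded. Whether a recursive estimator attains $\psi_n$ remains open.

**Remark 1.** For $\beta<\infty$, the moving argument cannot be replaced by a fixed $x$. In Step 3 of the proof of Theorem 3.2, let the special blocks be independent draws from μ conditioned to avoid a small fixed ball around $x$. With probability bounded away from zero the sample misses that ball. Hence no estimator of $\sigma^2(x)$ is uniformly consistent over $\mathcal P_0$.

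**Remark 2.** Several tools are borrowed. Passing to a Bayesian problem and spending an entropy budget is familiar in bandit theory [18,19], and chaining of mutual information appears in [20]. The passage from (4) to (5) adapts an idea of [16]. Gaussian moment matching is used for variance lower bounds in [7], and our resetting of a posterior is a splitting of beliefs in the sense of [21]. The exponent arises from a local time bound for a difference of two posterior means, and from a design that attains this bound by closing regions.

## 4. Proof of main results

The letters $C,c$ denote positive constants that may depend on γ and on the model, but not on $n$, $A$ or any prior. We write $\rho,\eta,\psi$ for $\rho_n,\eta_n,\psi_n$. For the Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, we use $H^2\le\min(2,\mathrm{KL})$ and the Cauchy–Schwarz bound
$$|\mathbb E_P\varphi-\mathbb E_Q\varphi|\le H(P,Q)\big(\|\varphi\|_{L^2(P)}+\|\varphi\|_{L^2(Q)}\big).\tag{7}$$

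### Proof of Theorem 3.1

If $s>s_*$, lower α to $s_*\nu$. After adjusting $L$, this enlarges the class and changes ψ by at most a factor two. So assume $s\le s_*<1/2$. Put $\kappa=n^{-s}$ and $\zeta=n^{-s/(1+2s)}$. Comparing exponents gives
$$n^{-1/2}+\kappa^2\log n+\kappa\zeta\le C\eta,\qquad \eta\le\min(\kappa,\zeta^2).\tag{8}$$
It suffices to treat $n\ge n_0$, with $n_0$ independent of $A$, since enlarging $A$ covers smaller $n$.

**Step 1: two posterior draws.** In Steps 1–6, $Y_i$ is the perturbed response and the σ-fields refer to the perturbed data. Condition (H2) persists. Given $\mathcal G_{i-1}$, the error $Y_i-r(X_i)$ has mean zero, variance $1+\sigma^2(X_i)$ and a bounded fourth moment.

All sample laws are dominated by $(\mu\otimes\mathrm{Leb})^{\otimes n}$. The rules therefore form a convex weak* compact set, on which each risk in (3) is affine and continuous. For a function affine in both variables and continuous on a compact convex first factor, min sup equals sup min [22]. Thus (3) has a minimizer, and its minimum is the supremum of the Bayes risks over finitely supported priors.

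Fix such a prior. Draw $P^+$ from it, draw the sample from $P^+$, and draw $P^-$ independently from the posterior. Then $P^+$ and $P^-$ are exchangeable given the sample. In particular, given $P^-$ alone, the sample has law $P^-$.

Write $r^\pm,\sigma_\pm^2$ for the corresponding operators and $\xi_i^\pm=Y_i-r^\pm(X_i)$. Let $v^\pm\in\mathcal V_n$ be nearest to $\sigma_\pm^2$, and set
$$\Theta=\{x:\ v^-(x)-v^+(x)>(A-1)\psi\}.$$
The random set Θ takes at most $\exp(Cn\rho^2)$ values. This follows from Lemma A.1 if $\beta<\infty$; if $\beta=\infty$, it takes at most two values.

Define
$$\mathbb E_i=\mathbb E(\cdot\mid\Theta,\mathcal F_{i-1}),\qquad \mathbb E_i^z=\mathbb E(\cdot\mid\Theta,\mathcal F_{i-1},X_i=z),$$
and let $p_i$ be the μ-density of $X_i$ under $\mathbb E_i$. Bayes' formula gives jointly measurable versions. For random functions $u_i$ determined by $(\Theta,\mathcal F_{i-1})$, write
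$$\langle u\rangle=\frac1n\sum_{i=1}^n\mathbb E\,u_i(X_i).$$

By exchangeability, the rule $\hat v=v^-$ has Bayes risk at most $2\langle\mathbb 1_\Theta\rangle$. To prove (4), **we assume $\langle\mathbb 1_\Theta\rangle\ge\gamma/2$ and show that $A\le C$.**

Put
$$f_i^\pm=\mathbb E_ir^\pm,\qquad e_i^\pm=r^\pm-f_i^\pm,\qquad g_i=f_i^+-f_i^-.$$
The functions $e_i^\pm$ and $g_i$ belong to $\Sigma(\alpha,2L)$, and $(g_i)_{i\le n+1}$ is a martingale.

**Step 2: the effect of conditioning on Θ.** Set
$$b_i(z)=\sum_\pm\Big\{\mathbb E_i^z\big|\mathbb E(\xi_i^\pm\mid\Theta,\mathcal G_{i-1},P^\pm)\big|+\big|\mathbb E_i^z[(\xi_i^\pm)^2-1-\sigma_\pm^2(z)]\big|\Big\}.$$
Write each absolute value as multiplication by a sign. For each fixed value of Θ, that sign is determined by $(\mathcal G_{i-1},P^\pm)$. The signed sums of $\xi_i^\pm$ and of $(\xi_i^\pm)^2-1-\sigma_\pm^2(X_i)$ are then martingales given $P^\pm$. Maximizing over the values of Θ and using Lemma A.2 gives
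$$\langle b\rangle\le C\rho.\tag{9}$$
Let $G_i$ be any sets determined by $(\Theta,\mathcal F_{i-1})$. The same argument, applied to centred indicators, and (H2) give
$$\langle\mathbb 1_G\rangle\le\frac\Lambda n\sum_i\mathbb E\mu(G_i)+C\rho.\tag{10}$$

**Step 3: the information carried by $X_i$.** Let $r_k^\pm$ be nearest to $r^\pm$ in a smallest $L2^{-k}$-net of $\Sigma(\alpha,L)$, with $r_0^\pm=0$. By Lemma A.1, the variable $R_k=(r_j^+,r_j^-)_{j\le k}$ has entropy at most $C2^{k/s}$.

Let $H_{i,k}(z)$ be the Hellinger distance between the laws of $R_k$ under $\mathbb E_i^z$ and $\mathbb E_i$. The chain rule for mutual information gives
$$\langle H_{\cdot,k}^2\rangle\le\frac1n\sum_iI(R_k;X_i\mid\Theta,\mathcal F_{i-1})\le\frac{C2^{k/s}}n.$$
Define $\omega_i=\sum_{k\ge1}2^{-k}H_{i,k}$ and $\omega_i'=\sum_{k\ge1}4^{-k}H_{i,k}$. Split these sums at $2^{-k}=\kappa$. Minkowski's inequality, $s<1/2$ and (8) yield
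$$\langle\omega^2\rangle\le C\kappa^2,\qquad \langle\omega'\rangle\le C(n^{-1/2}+\kappa^2\log n)\le C\eta.\tag{11}$$
Applying (7) to each $r_k^\pm(x)-r_{k-1}^\pm(x)$ gives, for all $x$,
$$|\mathbb E_i^ze_i^\pm(x)|\le C\omega_i(z).\tag{12}$$

Put $w_i(x)^2=\sum_\pm\mathbb E_ie_i^\pm(x)^2$, and define $w_i^z(x)$ likewise with $\mathbb E_i^z$. The $k$th increment of the sequence $(r_k^\pm-f_i^\pm)(x)\,(r_k^\pm-f_i^\pm)(y)$ is, given $(\Theta,\mathcal F_{i-1})$, a function of $R_k$. It is bounded by $C2^{-k}(|e_i^\pm(x)|+|e_i^\pm(y)|)+C4^{-k}$. By (7),
$$\big|(\mathbb E_i^z-\mathbb E_i)[e_i^\pm(x)e_i^\pm(y)]\big|\le C\omega_i(z)\big[(w_i+w_i^z)(x)+(w_i+w_i^z)(y)\big]+C\omega_i'(z).$$
Taking $x=y$ and solving the quadratic inequality gives
$$|w_i^z(x)-w_i(x)|\le C\omega_i(z)+C\omega_i'(z)^{1/2}.\tag{13}$$
Consequently,
$$\big|(\mathbb E_i^z-\mathbb E_i)[e_i^\pm(x)e_i^\pm(y)]\big|\le C\big\{\omega_i(z)[w_i(x)+w_i(y)]+\omega_i(z)^2+\omega_i'(z)\big\}.\tag{14}$$

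**Step 4: posterior concentration.** Let $m_i=\mathbb E(Y_i\mid\mathcal G_{i-1})$ and $m_{i,k}=\mathbb E(Y_i\mid\mathcal G_{i-1},r_k^+)$. Then $|m_{i,k}-r^+(X_i)|\le2L2^{-k}$. The corresponding conditional second moments of $Y_i$ are bounded, so (7) gives
$$\sum_i\mathbb E(m_{i,k}-m_i)^2\le C\sum_iI(r_k^+;Y_i\mid\mathcal G_{i-1})\le C2^{k/s}.$$
With $2^{-k}\asymp\zeta$, we obtain $n^{-1}\sum_i\mathbb E(r^+(X_i)-m_i)^2\le C\zeta^2$. The same holds for $r^-$ by exchangeability. By (12),
$$w_i^z(z)^2\le\sum_\pm\mathbb E_i^z(r^\pm(z)-m_i)^2+C\omega_i(z)^2.$$
Together with (8), (11) and (13), this shows
$$\langle w^2\rangle\le C\zeta^2.\tag{15}$$

**Step 5: a large set on which $g_i$ is small but must move.** Let
$$G_i=\{z\in\Theta:\ p_i(z)\ge1/B,\ b_i(z)\le B\rho,\ \omega_i(z)\le B\kappa,\ \omega_i'(z)\le B\eta,\ w_i(z)\le B\zeta\}.$$
We have $\langle\mathbb 1\{p<1/B\}\rangle\le1/B$. By Markov's inequality, (9), (11) and (15), a large constant $B$ ensures $\langle\mathbb 1_G\rangle\ge\gamma/4$. For large $n$, (10) then gives
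$$\frac1n\sum_i\mathbb E\mu(G_i)\ge\frac\gamma{8\Lambda}.\tag{16}$$

Put $\bar\kappa=\kappa+\rho$. Since $(r^+-r^-)(X_i)=\xi_i^--\xi_i^+$, inequality (12) yields
$$|g_i(z)|\le b_i(z)+C\omega_i(z)\le C\bar\kappa,\qquad z\in G_i.\tag{17}$$

Let $U_i=Y_i-f_i^+(X_i)$, so that $\mathbb EU_i^4\le C$, and define
$$\Gamma_i(x,y)=\mathbb E_i\big[e_i^+(x)e_i^+(y)-e_i^-(x)e_i^-(y)\big],$$
$$K_i(x,z)=\mathbb E_i^z\big[(g_{i+1}-g_i)(x)\,U_i\big]=\mathbb E_i^z\big[(e_i^+-e_i^-)(x)\,U_i\big].$$
The last equality holds because $U_i$ is determined by $(\Theta,\mathcal F_i)$. When $X_i=z$,
$$U_i=e_i^+(z)+\xi_i^+=e_i^-(z)+\xi_i^--g_i(z).\tag{18}$$

Let $x,z\in G_i$. Since $e_i^\pm$ is bounded and determined by $(\Theta,\mathcal F_{i-1},P^\pm)$, we have $|\mathbb E_i^z[e_i^\pm(x)\xi_i^\pm]|\le C\rho$. By (8), the right side of (14) is at most $C\psi$ when $y=z$.

Compute $\mathbb E_i^zU_i^2$ from both expressions in (18). The terms containing $g_i(z)$ are $O(\bar\kappa^2)=O(\psi)$, by (12) and (17). Hence
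$$\Gamma_i(z,z)\ge\mathbb E_i^z[\sigma_-^2(z)-\sigma_+^2(z)]-C\psi\ge(A-C)\psi,\tag{19}$$
where the second inequality uses $z\in\Theta$. Next, multiply the first expression in (18) by $e_i^+(x)$ and the second by $e_i^-(x)$. The same estimates give
$$|K_i(x,z)-\Gamma_i(x,z)|\le C\psi.\tag{20}$$

Choose $\delta=2^{-J}$ with $\delta\le\eta^{1/(2\alpha)}<2\delta$, and set
$$T_i(z)=\delta^{-\nu}\int_{G_i\cap\mathcal B(z,\delta)}|K_i(x,z)|\,\mu(dx).$$
Use the operation $G\mapsto G^\circ$ of Lemma A.3. By (16), its constant λ can be fixed so that $n^{-1}\sum_i\mathbb E\mu(G_i^{\circ\circ})\ge\gamma/(16\Lambda)$.

For $z\in G_i^{\circ\circ}$, Lemma A.3(ii) gives a weight ℓ on $G_i^\circ\cap\mathcal B(z,\delta/2)$ with
$$|\ell|\le C\delta^{-\nu},\qquad\Big(e_i^\pm(z)-\int\ell e_i^\pm\,d\mu\Big)^2\le C\delta^{2\alpha}\le C\eta.$$
Subtract the two squares and apply $\mathbb E_i$. This gives
$$\Big|\Gamma_i(z,z)-2\int\ell(x)\Gamma_i(x,z)\mu(dx)+\iint\ell(x)\ell(y)\Gamma_i(x,y)\mu(dx)\mu(dy)\Big|\le C\eta.$$
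By (19) and (20),
$$(A-C)\psi\le CT_i(z)+C\delta^{-\nu}\int_{G_i^\circ\cap\mathcal B(z,\delta/2)}T_i\,d\mu.$$
Integrating over $z\in G_i^{\circ\circ}$, taking expectations and summing, we get
$$(A-C)n\psi\le C\sum_i\mathbb E\int_{G_i^\circ}T_i\,d\mu.\tag{21}$$

**Step 6: the local time bound.** Apply Lemma A.3(iii) to $K_i(\cdot,z)$. Since $p_i\ge1/B$ on $G_i$, integration over $z$ is bounded by $B$ times expectation over $X_i$. The sum in (21) is thus at most $C(S_*+\sum_hS_h)$, where $h$ ranges over $1,1/2,\dots,\delta$ and
$$S_*=\sum_i\mathbb E\,|U_i|\int_{G_i}|g_{i+1}-g_i|\,d\mu,$$
$$S_h=\sum_i\mathbb E\,|U_i|\,h^{-\nu(D+1)}\int_{(G_i\cap\mathcal B(X_i,h))^{D+1}}|\mathcal L_{h,\mathbf x}(g_{i+1}-g_i)|\,\mu^{D+1}(d\mathbf x).$$
The functionals $\mathcal L_{h,\mathbf x}$ are defined in the Appendix. In the functional setting, $D=1$ and $\mathcal L_{h,\mathbf x}f=f(x_0)-f(x_1)$.

Fix $\mathbf x$ of diameter at most $2h$. By (25), $M_i=\mathcal L_{h,\mathbf x}g_i$ is a martingale bounded by $Ch^\alpha$. By (17), there is $u=C\bar\kappa$ such that $|M_i|\le u$ whenever $\mathbf x\in G_i^{D+1}$. Put $d_i=M_{i+1}-M_i$. Lemma A.4 gives
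$$\mathbb E\sum_i\mathbb 1\{\mathbf x\in G_i^{D+1}\}\min(d_i^2/u,|d_i|)\le Ch^\alpha.\tag{22}$$

For every $\theta>0$,
$$|d_iU_i|\le\theta uU_i^2+Ch^\alpha\theta^3U_i^4+\theta^{-1}\min(d_i^2/u,|d_i|).$$
This is Young's inequality if $|d_i|\le u$, and follows from $|U_i|\le\theta^{-1}+\theta^3U_i^4$ otherwise.

For the first two terms, the normalized integral in $S_h$ has mass at most $C$. For the third, we extend the integral to all tuples of diameter at most $2h$, a set of measure at most $Ch^{\nu D}$, and use (22). Therefore
$$S_h\le C\big(n\theta\bar\kappa+nh^\alpha\theta^3+h^{\alpha-\nu}/\theta\big).$$
Take $\theta^2=h^{\alpha-\nu}/(n\bar\kappa)$. Since $h\ge\delta\ge n^{-1/\nu}/2$, we have $h^{2\alpha-\nu}\le Cn\kappa^2$. The middle term is then at most a constant times the first, and
$$S_h\le C(n\bar\kappa h^{\alpha-\nu})^{1/2}.$$
With $M_i=g_i(x)$, the same argument bounds $S_*$ by this expression at $h=1$.

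The sum over $h$ is geometric, and $\kappa\delta^{\alpha-\nu}/n\asymp\eta^2$. Since $\eta\le\kappa$, inequality (21) becomes
$$(A-C)\psi\le C\eta(1+\rho/\kappa)^{1/2}\le C(\eta+\sqrt{\eta\rho})\le C\psi.$$
Thus $A\le C$, and (4) holds for all larger $A$.

**Step 7: forecasting.** Let $P$ be stationary and extend it to negative times. Let $q_i$ be a stationary version of the density of $X_i$ given the infinite past. By (H2) and martingale convergence, $q_i\le\Lambda$.

Put $\bar q=n^{-1}\sum_{i=1}^nq_i$ and $\hat E=\{|\hat\sigma_n^2-\sigma^2|>A\psi\}$. This set takes at most $|\mathcal V_n|$ values. So (4) and Lemma A.2 give $\mathbb E\int_{\hat E}\bar q\,d\mu\le\gamma+o(1)$, uniformly in $P$ and $A$. By stationarity,
$$\mathbb E\int q_{n+1}\mathbb 1\{\bar q<\sqrt\gamma\}\,d\mu\le\frac1n\,\mathbb E\int\sum_{k=1}^nq_k\mathbb 1\Big\{\sum_{i=1}^{k-1}q_i<n\sqrt\gamma\Big\}d\mu\le\sqrt\gamma+\frac\Lambda n.$$
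On $\{\bar q\ge\sqrt\gamma\}$ we have $q_{n+1}\le\Lambda\bar q/\sqrt\gamma$. Therefore
$$P(X_{n+1}\in\hat E)=\mathbb E\int_{\hat E}q_{n+1}\,d\mu\le(\Lambda+1)\sqrt\gamma+o(1).$$
Starting from a smaller γ in (4) proves (5). ∎

### Proof of Theorem 3.2

It suffices to obtain the orders ρ and η separately. Fix $a\in(0,1/4)$ with
$$(1-4a)\frac{1-a}{1+a}\ge\frac1\Lambda.$$

The order ρ is classical. Take independent covariates with law μ and $r=0$. If $\beta=\infty$, compare $\sigma^2=1$ with $1+cn^{-1/2}$. Otherwise use Lemma A.5 with $h=n^{-1/(2\beta+\nu)}$, and let $\sigma^2=1+ch^\beta\sum_Q\pm\varphi_Q$ with independent fair signs. Changing one sign gives Kullback–Leibler divergence at most $Cc^2nh^{2\beta+\nu}=Cc^2$. For small $c$, each sign is misidentified with probability at least $1/4$. Since $X_{n+1}$ lies in a cell with probability at least $1-a$, the order ρ follows.

We turn to the order η.

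**Step 1: a block that hides the mean.** For small constants $\lambda_0,\lambda_1$, put
$$\delta_0^\nu=\lambda_0/n,\qquad\delta^\nu=\lambda_1n^{-\frac{1+s}{1+3s}},\qquad\Delta=c_1\delta^\alpha,\qquad\tau=(\delta_0/\delta)^\alpha.$$
Then $\Delta^2\asymp\eta$ and $\tau\to0$. Fix $K\ge2$ with $n\Delta^{K+1}\to0$. Let $t_1,\dots,t_K$ and $\pi^0=(\pi_1^0,\dots,\pi_K^0)$ be the distinct nodes and positive weights of Gaussian quadrature for $\mathcal N(0,1)$. They reproduce its moments $m_k$ for $k\le2K-1$.

There is $c_2>0$ with the following property for large $n$. For every probability vector π with $\|\pi-\pi^0\|\le c_2\tau$, there is $\chi(\pi)\in[-a,a]^K$ such that
$$\sum_{l=1}^K\sum_{u=\pm1}\pi_l\,\frac{1+u\chi_l(\pi)}2\,(t_l+\tau u)^k=m_k,\qquad k=1,\dots,K.\tag{23}$$
Indeed, after division by τ, this linear system reads
$$\sum_l\big(kt_l^{k-1}+O(\tau)\big)\pi_l\chi_l=O(c_2+\tau),$$
and the matrix $(kt_l^{k-1})$ is an invertible Vandermonde matrix with rescaled rows.

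Lemma A.5 gives coarse cells $Q$ at scale δ and fine cells $F$ at scale $\delta_0$. Draw independent labels $l_Q\sim\pi^0$ and fair signs $u_F$, and set
$$r=\Delta\sum_Qt_{l_Q}\varphi_Q+\Delta\tau\sum_Fu_F\varphi_F,\qquad\sigma^2=1.$$
For small $c_1$, we have $r\in\Sigma(\alpha,L)$.

We generate a *special block* of $N=2n$ observations. Initially all cells are open, and each coarse cell carries the vector $\pi^Q=\pi^0$. Let $O$ be the set of points lying in both an open coarse cell and an open fine cell. As long as $\mu(O)\ge1-4a$ and the block is incomplete, repeat the following operations.

1. Propose $Z\sim\mu$, and discard it if $Z\notin O$. Otherwise $Z\in Q\cap F$. Close $F$, and accept $Z$ with probability $(1+u_F\chi_{l_Q})/(1+a)$, where $\chi=\chi(\pi^Q)$.
2. If $Z$ is accepted, output $X=Z$ and $Y=r(X)+\varepsilon$ with fresh standard Gaussian noise. With φ the standard Gaussian density, replace $\pi^Q$ by the probability vector proportional to
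$$\pi_l^Q\sum_{u=\pm1}(1+u\chi_l)\,\phi(Y-\Delta t_l-\Delta\tau u).$$
3. If now $\|\pi^Q-\pi^0\|>c_2\tau$, perform a *reset*. Put $m=\min_l\pi_l^Q/\pi_l^0$. Keep $Q$ open with probability $m\pi_{l_Q}^0/\pi_{l_Q}^Q$, and close it otherwise. Set $\pi^Q=\pi^0$.

If $\mu(O)$ falls below $1-4a$, declare *failure* and complete the block with independent covariates of law μ.

Call the record of proposals, decisions and responses the transcript. Given the labels, the signs and the transcript, each proposal is accepted with probability at least $1/\Lambda$. It yields a point of a set $E$ with probability at most $\mu(E)$. The next accepted point therefore has conditional law at most $\Lambda\mu$, which is (H2).

**Step 2: comparison with pure noise.** We claim that before failure, given the transcript, the labels and signs of open cells are independent, with $l_Q\sim\pi^Q$ and $u_F$ fair. This follows by induction.

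* A sign $u_F$ enters only one proposal. After averaging over it, the acceptance probability is $1/(1+a)$ whatever $l_Q$ is. The decision leaves the law of $l_Q$ unchanged.
* Given acceptance and $l_Q=l$, the sign has mean $\chi_l$. So operation 2 is Bayes' formula.
* At a reset, the cell survives with conditional probability $m$, and its label then has law $\pi^0$.

By (23), the conditional law of $r(X)$ at an accepted point has the same first $K$ moments as $\mathcal N(0,\Delta^2)$. Taylor's formula for φ in $L^1$ shows that the conditional law of $Y$ is within $C\Delta^{K+1}$ of $\mathcal N(0,1+\Delta^2)$ in total variation.

Define a *null block* with $r=0$ and $\sigma^2=1+\Delta^2$. It uses the same mechanism, with acceptance probability $1/(1+a)$ and survival probability $m$, and it also satisfies (H2). Couple the two transcripts until failure. The total variation distance between the null block and the prior mixture of special blocks is then at most
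$$\mathbb P(\text{failure})+CN\Delta^{K+1}.\tag{24}$$

We bound the probability of failure under the mixture. The Bayes increments of $\pi^Q$ are martingale differences for the transcript. If $f_l$ is the conditional density of $Y$ given $l_Q=l$, the $l$th coordinate of an increment has conditional second moment
$$(\pi_l^Q)^2\,\chi^2\Big(f_l\,\Big\|\,\sum_j\pi_j^Qf_j\Big)\le e^{C\Delta^2}-1\le C\Delta^2.$$
Here we used joint convexity of the chi-square divergence.

By (H2), the expected number of observations in $Q$ is at most $Cn\delta^\nu$. Orthogonality of the increments gives
$$\mathbb E\sum_{\text{resets of }Q}\|\pi^Q-\pi^0\|^2\le C\Delta^2n\delta^\nu,$$
where $\pi^Q$ is evaluated just before each reset. A reset closes $Q$ with conditional probability
$$1-m\le C\|\pi^Q-\pi^0\|\le C\|\pi^Q-\pi^0\|^2/\tau.$$
Hence, with $C$ independent of $\lambda_0$ and $\lambda_1$,
$$\mathbb P(Q\text{ is closed})\le C\Delta^2n\delta^\nu/\tau\le C\lambda_1^{1+3s}\lambda_0^{-s}.$$

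The expected number of closed fine cells is at most $(1+a)N$, so their expected mass is at most $C\lambda_0$. Choose $\lambda_0$ and then $\lambda_1$ so that the expected mass of all closed cells is at most $a/2$. Initially $\mu(O)\ge1-2a$, so Markov's inequality gives $\mathbb P(\text{failure})\le1/4$. Thus (24) is at most $1/2$ for large $n$.

**Step 3: stationarity.** Fix the labels and signs, or take the null model. Let $\bar p\le\Lambda$ be the density of a uniformly chosen covariate of the corresponding block, and put $p_0=\min(1/\Lambda,1-1/\Lambda)$.

Concatenate independent blocks of length $N$, all with the same $r$ and σ. Each is of the above type with probability $p_0$. Otherwise it has independent covariates with density $(1-p_0\bar p)/(1-p_0)\in[0,\Lambda]$. Finally, shift time by a uniform element of $\{0,\dots,N-1\}$.

The result is a factor of a tower over a Bernoulli shift, so it is stationary and ergodic. Its covariates have law μ. Condition (H2) and the conditional law of the errors are preserved when auxiliary variables are forgotten. The process thus belongs to $\mathcal P_0$.

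With probability $p_0/2$, the times $1,\dots,n+1$ fall in one block of the above type. The null law and the mixture law of the observations therefore have a common part of mass at least $p_0/4$. Their variances differ by $\Delta^2$. Under some member of $\mathcal P_0$, any forecast errs by at least $\Delta^2/2\asymp\eta$ with probability at least $p_0/8$. ∎

### Proof of Corollary 3.2.1

Theorem 3.2 gives the lower bound. For the upper bound we combine confidence intervals as in [23].

By (4), an estimator based on $m$ observations has error at most $A\psi_m$ with probability at least $3/4$. This remains true conditionally on earlier observations, because $\mathcal P$ is stable under such conditioning.

For $1\le k\le n$, take the median of these estimates over $k$ consecutive blocks of length $\lfloor n/k\rfloor$. Since $\psi_{\lfloor n/k\rfloor}\le C\sqrt k\,\psi_n$, the Azuma–Hoeffding inequality gives an interval $I_k$ of length $C\sqrt k\,\psi_n$ that misses $\sigma^2$ with probability at most $e^{-k/8}$.

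Choose a point of $\bigcap_{j=k}^nI_j$ for the smallest $k$ making this set nonempty, and project it onto $[0,L]$. For every $k\le n$, its error exceeds $C\sqrt k\,\psi_n$ with probability at most $Ce^{-k/8}$. Its mean square error is therefore $O(\psi_n^2)$. Finally, $\eta_n=O(n^{-1/2})$ if and only if $4s^2+s\ge1$. ∎

### Proof of Corollary 3.2.2

The responses $Y_i\pm Z_i$ have constant conditional variances $V_\pm=(\vartheta\pm1)^2\sigma_Z^2+\sigma_Y^2$. Hence $\vartheta=(V_+-V_-)/(4\sigma_Z^2)$. Apply Corollary 3.2.1, with enlarged constants, to $Y+Z$, $Y-Z$ and $Z$, and project the last estimate onto $[1/L,L]$. This gives the upper bound.

For the lower bound, take the processes $(X_i,Y_i^\circ)$ used in Theorem 3.2 for $\beta=\infty$; their variances $\sigma^2$ tend to one. With independent standard Gaussian $N_i$, set $Z_i=Y_i^\circ+N_i$ and $Y_i=Y_i^\circ-N_i$. The partially linear model then holds with independent Gaussian errors and
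$$\vartheta=\frac{\sigma^2-1}{\sigma^2+1},\quad m=r,\quad g=(1-\vartheta)r,\quad\sigma_Z^2=\sigma^2+1,\quad\sigma_Y^2=\frac{4\sigma^2}{\sigma^2+1}.$$
The separation in $\sigma^2$ becomes a separation of the same order in ϑ. ∎

## Appendix

The following lemmas are versions of standard facts, stated in the forms we need. We assume (H1) throughout.

**Lemma A.1.** *For finite α and $0<u\le L$, the class $\Sigma(\alpha,L)$ has a uniform $u$-net with at most $\exp(Cu^{-\nu/\alpha})$ elements.*

*Proof.* The Euclidean case is [24, Theorem 2.7.1]. In the functional case, (H1) gives a $cu^{1/\alpha}$-net of $\mathcal S$ with at most $Cu^{-\nu/\alpha}$ points. Rounding values on this net splits any subclass of diameter $2u$ into at most $\exp(Cu^{-\nu/\alpha})$ subclasses of diameter at most $u$. Iterate over dyadic scales. ∎

**Lemma A.2.** *Let $(d_{i,k})_{i\le n}$, $k=1,\dots,M$, be martingale difference sequences. Suppose $|d_{i,k}|\le Z_i$, where $Z_i$ has conditional second moment at most $B$ given the past. Then*
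$$\mathbb E\max_k\Big|\sum_id_{i,k}\Big|\le2\sqrt{nB\log(2M)}.$$

*Proof.* Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$,
$$\mathbb E\exp\Big(\pm t\sum_id_{i,k}-\frac{t^2}2\sum_iZ_i^2\Big)\le e^{nBt^2/2}.$$
Sum over $k$ and both signs. Jensen's inequality bounds the expected maximum by $t^{-1}\log(2M)+tnB$. Optimize over $t>0$. ∎

In the Euclidean setting, let $\mathsf q_1,\dots,\mathsf q_D$ be the monomials of degree less than α. In the functional setting, let $D=1$ and $\mathsf q_1\equiv1$, and read "polynomial" as "constant". For $\mathbf x=(x_0,\dots,x_D)$, let $\mathcal L_{h,\mathbf x}f$ be the determinant with rows
$$\big(f(x_j),\mathsf q_1(x_j/h),\dots,\mathsf q_D(x_j/h)\big),\qquad j=0,\dots,D.$$
It annihilates polynomials of degree less than α. In the Euclidean setting, its coefficients are invariant under a common translation of the points. If $\mathbf x$ has diameter at most $2h$, we therefore have
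$$|\mathcal L_{h,\mathbf x}f|\le C\max_j|f(x_j)|,\qquad|\mathcal L_{h,\mathbf x}f|\le Ch^\alpha\ \text{ for }f\in\Sigma(\alpha,2L),\tag{25}$$
the second bound following from Taylor's formula.

**Lemma A.3.** *Fix $\lambda>0$. For a Borel set $G$, put $G_h(z)=G\cap\mathcal B(z,h)$ and*
$$G^\circ=\{z\in G:\ \mu(G_h(z))\ge\lambda h^\nu\text{ for }h=1,\tfrac12,\tfrac14,\dots\}.$$

*(i) We have $\mu(G\setminus G^\circ)\le2^\nu c_0\lambda$.*

*(ii) For $z\in G^\circ$ and dyadic $h\le1$, there is a weight ℓ on $G_h(z)$ with $|\ell|\le Ch^{-\nu}$ and $|f(z)-\int\ell f\,d\mu|\le Ch^\alpha$ for all $f\in\Sigma(\alpha,2L)$.*

*(iii) For $z\in G^\circ$, dyadic $\delta\le1$ and bounded measurable $f$,*
$$\delta^{-\nu}\int_{G_\delta(z)}|f|\,d\mu\le C\int_G|f|\,d\mu+C\sum_{h=1,\frac12,\dots,\delta}h^{-\nu(D+1)}\int_{G_h(z)^{D+1}}|\mathcal L_{h,\mathbf x}f|\,d\mu^{D+1}.$$

*The constants in (ii) and (iii) depend on λ but not on $G$.*

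*Proof.* (i) Give each $z\in G\setminus G^\circ$ a dyadic radius at which the condition fails. In decreasing order of radius, select centres not covered by earlier selected balls. The selected balls cover $G\setminus G^\circ$, and the balls of half their radii are disjoint. Hence $\sum h^\nu\le2^\nu c_0$, which proves (i).

(ii) Let $V=\det(\mathsf q_k(x_j/h))_{1\le j,k\le D}$. In the Euclidean setting it is a fixed nonzero polynomial of the rescaled points, so its small sublevel sets have small measure. In the functional setting $V=1$. Thus $|V|\ge c$ on at least half of $G_h(z)^D$. For these tuples, the Lagrange interpolation polynomials are bounded by $C$ on $\mathcal B(z,h)$.

Average the interpolation formula over these tuples. This gives a weight $|\ell|\le Ch^{-\nu}$ reproducing polynomials at $z$, and (ii) follows from Taylor's formula. The same averaging gives, for each polynomial $P$ of degree less than α,
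$$\sup_{\mathcal B(z,h)}|P|\le Ch^{-\nu}\int_{G_h(z)}|P|\,d\mu.\tag{26}$$

(iii) We use Campanato's telescoping argument. Let $E_h$ be the summand in (iii). If $P$ interpolates $f$ at $x_1,\dots,x_D$, then $\mathcal L_{h,\mathbf x}f=V\cdot(f-P)(x_0)$. Some tuple with $|V|\ge c$ therefore yields a polynomial $P_h$ with
$$h^{-\nu}\int_{G_h(z)}|f-P_h|\,d\mu\le CE_h.$$
By (26), we have $|P_{h/2}-P_h|\le C(E_{h/2}+E_h)$ on $\mathcal B(z,h/2)$, and $|P_1|\le C(E_1+\int_G|f|\,d\mu)$. Summing proves (iii). ∎

**Lemma A.4 (discrete Tanaka inequality).** *Let $(M_i)$ be a martingale bounded by $M$, with increments $d_i=M_{i+1}-M_i$. For every $u>0$,*
$$\mathbb E\sum_i\mathbb 1\{|M_i|\le u\}\min(d_i^2/u,|d_i|)\le CM,$$
*where $C$ is absolute.*

*Proof.* The convex function $\Phi(x)=\sqrt{u^2+x^2}-u$ satisfies $0\le\Phi(x)\le|x|$, and $\Phi''\ge c/u$ on $[-2u,2u]$. The remainders
$$\Phi(M_{i+1})-\Phi(M_i)-\Phi'(M_i)d_i$$
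are nonnegative, and are at least $c\min(d_i^2/u,|d_i|)$ when $|M_i|\le u$. Their expected sum telescopes and is at most $M$. ∎

**Lemma A.5.** *Fix $a\in(0,1)$. For $0<h\le1$, there are finitely many disjoint cells $Q$ of total mass at least $1-a$, and functions $\varphi_Q$ with the following properties. Each takes values in $[0,1]$ and equals one on $Q$. The sets $\{\varphi_Q>0\}$ are disjoint and have mass at most $Ch^\nu$. If all $|\theta_Q|\le1$, then $\sum_Q\theta_Q\varphi_Q\in\Sigma(\alpha,Ch^{-\alpha})$. The same holds with a finite β in place of α.*

*Proof.* In the Euclidean setting, take slightly shrunken grid cubes and rescaled smooth bumps.

In the functional setting, let $(z_j)$ be a maximal $h/4$-separated set and let $R$ be uniform on $[h/4,h/2]$. Assign each point to the first ball $\mathcal B(z_j,R)$ containing it. Delete the points with $|d(x,z_j)-R|\le ch$ for some $j$.

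By (H1), only boundedly many centres lie within distance $h$ of a given point. That point is therefore deleted with probability at most $Cc$. For small $c$, some value of $R$ deletes mass at most $a$. The remaining cells have diameter at most $h$ and mutual distances at least $2ch$. The functions $\varphi_Q(x)=(1-d(x,Q)/(ch))_+$ have the stated properties. ∎
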